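# A Short Proof of the Equilibrium Threshold for Hotelling Games with Multiple Line Faults

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the fault-prone Hotelling game, $n$ servers compete for clients spread uniformly over a segment, and the segment is cut at the points of a Poisson process of rate $\lambda$. Cohen and Peleg proved that for $n\ge3$ a pure Nash equilibrium exists exactly when $\lambda$ is at least a threshold of about $0.58813n+1.04931$, and that it is then unique up to renaming the servers. We give a short, self-contained proof. The original argument optimizes the position of a deviating server and then shows that two implicitly defined curves cross only once. We instead hold the deviation fixed. The condition that it is unprofitable is then monotone by inspection, and the threshold follows.

## 1 Introduction

**Background and Motivation.** In the location game that goes back to Hotelling [6], servers pick points on a segment and every client goes to the nearest server. Pure equilibria need not exist, and with three servers there are none [7]. Cohen and Peleg [3] added random faults that clients cannot cross. Their main theorem says that for $n\ge 3$ servers and Poisson faults, a pure equilibrium exists if and only if the fault rate reaches a threshold that is affine in $n$.

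First-order conditions leave at most one candidate for an equilibrium. The difficulty is to show that the rates at which this candidate is stable form a half-line. In [3], the best deviation is described by a transcendental equation, and the break-even point by a second one. For small rates, the two resulting curves are shown to meet exactly once, using the implicit function theorem and a comparison of their slopes at every crossing. Large rates are handled by a separate argument.

**Contributions.** We prove the full theorem (Theorem 3.2), together with the description of the equilibrium (Theorem 3.1), without determining the best deviation. We write the condition that one fixed deviation is unprofitable as $F\ge2$, where $F$ is a sum of two terms that both increase with the fault rate. This observation replaces the optimization of the deviation, the two implicit curves, the slope comparison and the split into small and large rates.

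The preliminary steps are also shorter. The payoffs come from one integral, with no conditioning on the number of faults. The approximate value of the threshold is certified using three values of the exponential function. No result of the earlier papers is assumed.

**Related Work.** Eaton and Lipsey [5] analyzed the fault-free game with any number of servers, and Avin et al. [1] treated a single line fault. The closest work is [3] and its sequel [4]. The sequel develops the structure of equilibria for general concave payoffs. It also proves the threshold theorem in the language of exponentially distributed client tolerances, again by comparing the two implicit curves. These are the only proofs we know of; we have not been able to consult the later journal article [2] on fault-prone Hotelling games.

The payoff formulas, the canonical profile, the parameter $\alpha$ and the reduction to a move into a hinterland are all due to Cohen and Peleg. Lemmas A.1 and A.2 condense their arguments in [3, 4], and the idea of stepping just beside a shared location is classical [5]. The new part is the form of the condition in Lemma A.3 and the monotonicity argument that follows it.

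## 2 The Model

**The Game.** In the game $\mathtt{FPH}(n,\lambda)$, each of $n$ servers (the players) selects a point $x_i\in[0,1]$. Faults then appear according to a Poisson process of rate $\lambda>0$. Clients are spread over $[0,1]$ with unit density. Each client goes to the nearest occupied point that it can reach without crossing a fault, if there is one, and the players at that point share its clients equally. A player's *payoff* is the expected mass of its clients.

An *improving move* is a change of location by one player that strictly raises its payoff. A *Nash equilibrium* is a profile with no improving move. All equilibria in this paper are pure.

**Regions.** The occupied points cut the segment into *regions*. The two outermost regions, which may have length zero, are the *hinterlands*, and the others are *internal*. A player is *peripheral* if it borders a hinterland, and *internal* otherwise. It is *isolated* if no other player shares its location.

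## 3 Main Results

**Characterization of Stable Profiles.** For $\alpha\ge0$, let

$$
\eta(\alpha)=\alpha-\ln\frac{1+\alpha}{2},\qquad
\Lambda_n(\alpha)=(n-1)\alpha+2\eta(\alpha).
$$

Since $\eta'(\alpha)=\alpha/(1+\alpha)$, the function $\Lambda_n$ increases strictly and continuously from $2\ln2$ to infinity. So the equation $\Lambda_n(\alpha)=\lambda$ has a solution $\alpha>0$ exactly when $\lambda>2\ln2$, and the solution is unique. In that case, the *canonical profile* is

$$
x_i=\frac{\eta(\alpha)+(i-1)\alpha}{\lambda},\qquad i=1,\dots,n,
$$

and we call $\alpha$ its *spacing*.

**Theorem 3.1** (Cohen and Peleg). *Let $n\ge3$ and $\lambda>0$. If $\mathtt{FPH}(n,\lambda)$ has a Nash equilibrium, then $\lambda>2\ln 2$ and the equilibrium is the canonical profile, up to renaming the players.*

**Existence of Nash Equilibria.** The main theorem determines when this candidate is stable.

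**Theorem 3.2** (Cohen and Peleg). *There is an absolute constant $\alpha_0>0$ such that, for all $n\ge3$ and $\lambda>0$, the game $\mathtt{FPH}(n,\lambda)$ has a Nash equilibrium if and only if*

$$
\lambda\ \ge\ \Lambda_n(\alpha_0)=(n+1)\alpha_0-2\ln\frac{1+\alpha_0}{2}.
$$

*The constant satisfies $0.588129<\alpha_0\le0.58813$, and the threshold equals $\alpha_0n+c_0$ with $|c_0-1.04931|<10^{-6}$.*

## 4 Overview of the Analysis

The complete proofs are in Appendix A. They have three steps.

**Payoff Functions.** We rescale the segment so that faults have rate 1. A region of length $d$ is then worth $h(d)$ to an adjacent isolated player if it is a hinterland, and $m(d)$ if it is internal. Both functions are increasing and concave, and both are less than 1.

**Local Optimization.** Sharing a location is never optimal. For isolated players, the first-order conditions say precisely that the profile is canonical.

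**Global Stability.** The only remaining threat is an internal player moving into a hinterland, at some distance $s$ beyond the peripheral player. We measure each payoff by how far it falls short of the upper bound 2. Comparing the shortfalls before and after the move shows that the move is not improving exactly when

$$
\frac{1+\alpha}{2+\alpha}\,e^{s}+\frac{1-m(s)}{1-m(\alpha)}\ \ge\ 2 .
$$

Both terms increase with $\alpha$. So once the inequality holds for every $s$, it continues to do so at all larger spacings.

## 5 Discussion

The proof identifies the source of the threshold. The function $m$ is a distribution function, and the factor $(1+\alpha)/(2+\alpha)$ is its hazard rate $m'(\alpha)/(1-m(\alpha))$. Stability persists as faults become more frequent because this hazard rate is increasing. The two curves of [3] can be recovered from the same inequality, as the remark at the end of the appendix shows.

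## Appendix A: Analysis

Throughout, $n\ge3$. We stretch the segment to $[0,\lambda]$, so that faults have rate 1. This multiplies all payoffs by $\lambda$ and preserves equilibria. The canonical profile now has internal regions of length $\alpha$ and hinterlands of length $\eta(\alpha)$.

### A.1 Calculating Payoffs

An occupied point serves an adjacent hinterland of length $d$ up to the first fault, or entirely if there is none. The expected length served is

$$
h(d)=\int_0^d e^{-t}\,dt=1-e^{-d}.
$$

An internal region differs only when it contains no fault, in which case half of it goes to the neighbor. It is therefore worth

$$
m(d)=h(d)-\frac d2\,e^{-d}=1-\frac{2+d}{2}\,e^{-d}.
$$

We have $h(0)=m(0)=0$, and the derivatives

$$
h'(d)=e^{-d},\qquad m'(d)=\frac{1+d}{2}\,e^{-d}
$$

are positive and strictly decreasing on $[0,\infty)$. In particular, $m'\le 1/2$. The definition of $\eta$ says that

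$$
e^{-\eta(\alpha)}=m'(\alpha). \tag{1}
$$

### A.2 Nash Equilibria of the Game

Call a move *free* if no other player occupies its destination.

**Lemma A.1.** *In any profile, a player that is not isolated has a free improving move.*

*Proof.* Suppose $k\ge2$ players share a point whose two regions are worth $u\le v$. Then $v>0$, and each of these players earns $(u+v)/k$. By stepping slightly into the region worth $v$, one of them earns arbitrarily close to $v$. This is an improvement unless $k=2$ and $u=v$.

In that case a third player is located elsewhere, so one of the two regions is internal, of some length $d>0$. The current payoff is then $m(d)$. The midpoint of that region pays $2m(d/2)$, which is larger by strict concavity. ∎

Thus all players are isolated in an equilibrium. Also, only free moves need to be tested, since the lemma, applied after any other move, gives a free move that is better still.

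When $x_1<\dots<x_n$, call a free move *local* if it preserves the order of the players.

**Lemma A.2.** *A profile with $x_1<\dots<x_n$ has no local improving move if and only if it is canonical.*

*Proof.* Over its range of local moves, a player's payoff is a concave differentiable function of its location. The endpoints $0$ and $\lambda$ are never optimal, because $h'(0)=1>m'$. So there is no local improving move exactly when all $n$ derivatives vanish, that is, when

$$
h'(x_1)=m'(x_2-x_1)=\dots=m'(x_n-x_{n-1})=h'(\lambda-x_n).
$$

Since $m'$ and $h'$ are injective, this says that the internal regions have a common length $\alpha>0$ and, by (1), that both hinterlands have length $\eta(\alpha)$. Adding up the lengths gives $\lambda=\Lambda_n(\alpha)$. ∎

*Proof of Theorem 3.1.* The players of an equilibrium are isolated by Lemma A.1, so Lemma A.2 applies. ∎

### A.3 Existence of a Nash Equilibrium

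For $\alpha,s\ge0$, define

$$
F(\alpha,s)=\frac{1+\alpha}{2+\alpha}\,e^{s}+\frac{1-m(s)}{1-m(\alpha)} . \tag{2}
$$

**Lemma A.3.** *The canonical profile with spacing $\alpha$ is a Nash equilibrium if and only if $F(\alpha,s)\ge2$ for all $s\ge0$.*

*Proof.* Write $\eta=\eta(\alpha)$. Internal players earn $2m(\alpha)$. Peripheral players earn more, since $h(\eta)=1-m'(\alpha)>m(\alpha)$.

By Lemmas A.1 and A.2, we need only consider free moves into a region that the mover does not border. A point of an internal region pays $m(t)+m(\alpha-t)\le 2m(\alpha)$ for some $t\in(0,\alpha)$, so it benefits nobody. A point of a hinterland at distance $s\in(0,\eta]$ from the peripheral player pays

$$
p(s)=h(\eta-s)+m(s)=1-e^{s-\eta}+m(s).
$$

Every such point is available to player 2, which is internal. Hence the profile is an equilibrium if and only if $p(s)\le2m(\alpha)$ for all $s\in(0,\eta]$.

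This range may be replaced by $s\ge0$. Indeed, the last expression for $p$ is continuous at $0$, and for $s\ge\eta$ its derivative $m'(s)-e^{s-\eta}$ is negative.

Finally, by (1), the inequality $p(s)\le2m(\alpha)$ reads

$$
m'(\alpha)\,e^s+\bigl(1-m(s)\bigr)\ \ge\ 2\bigl(1-m(\alpha)\bigr).
$$

Dividing by $1-m(\alpha)=\frac{2+\alpha}{2}e^{-\alpha}$ gives $F(\alpha,s)\ge2$. ∎

*Proof of Theorem 3.2.* Let

$$
A=\{\alpha\ge0:\ F(\alpha,s)\ge2\text{ for all }s\ge0\}.
$$

This set does not depend on $n$. For each fixed $s$, both terms of (2) are continuous and strictly increasing in $\alpha$, because $(1+\alpha)/(2+\alpha)$ increases and $1-m$ is positive and decreasing. So $A$ is closed, and any number larger than an element of $A$ lies in $A$.

We have $0\notin A$, since $F(0,0)=3/2$. We have $1\in A$, since the AM–GM inequality gives

$$
F(1,s)\ \ge\ \tfrac23\left(e^s+e^{1-s}\right)\ \ge\ \tfrac43\sqrt e\ >\ 2 .
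$$

Therefore $A=[\alpha_0,\infty)$ for some $\alpha_0\in(0,1]$.

By Theorem 3.1 and Lemma A.3, an equilibrium exists if and only if $\lambda=\Lambda_n(\alpha)$ for some $\alpha\in A$. Since $\Lambda_n$ is continuous, increasing and unbounded, this is equivalent to $\lambda\ge\Lambda_n(\alpha_0)$.

It remains to verify the numerical values. Put

$$
G(\alpha,s)=(2+\alpha)\bigl(F(\alpha,s)-2\bigr)=(1+\alpha)e^s+(2+s)e^{\alpha-s}-2(2+\alpha).
$$

For $\alpha,s\ge0$, its derivatives in $s$ are

$$
G_s=(1+\alpha)e^s-(1+s)e^{\alpha-s},\qquad G_{ss}=(1+\alpha)e^s+s\,e^{\alpha-s}\ge1 .
$$

Take $a=0.588129$, $b=0.58813$ and $\sigma=0.119$. To within $10^{-8}$,

$$
e^{\sigma}=1.12636992,\qquad e^{a-\sigma}=1.59860121,\qquad e^{b-\sigma}=1.59860280 .
$$

Substituting gives

$$
G(a,\sigma)<-10^{-6},\qquad G(b,\sigma)>10^{-6},\qquad |G_s(b,\sigma)|<2\cdot10^{-5}.
$$

The first bound shows that $a\notin A$. By Taylor's theorem and $G_{ss}\ge1$, the other two give

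$$
G(b,s)\ \ge\ G(b,\sigma)-\tfrac12G_s(b,\sigma)^2\ >\ 0\qquad\text{for all } s\ge0,
$$

so $b\in A$. Thus $a<\alpha_0\le b$.

Lastly, $c_0$ is the value at $\alpha_0$ of $\alpha-2\ln\frac{1+\alpha}{2}$. This function is decreasing on $[a,b]$, and its values at the two endpoints give $1.0493099<c_0<1.0493102$. ∎

**Remark.** In [3], the constant is described through the system

$$
e^{-\alpha}(1+\alpha)=e^{-2\beta}(1+\beta),\qquad
e^{-\alpha}\left(1+\frac\alpha2\right)=e^{-\beta}\left(\frac34+\frac\beta2\right),
$$

which is equivalent to $G_s(\alpha,\beta)=G(\alpha,\beta)=0$. At any solution with $\alpha,\beta\ge0$, convexity of $G$ in $s$ gives $\alpha\in A$, and strict monotonicity of $F(\cdot,\beta)$ excludes every smaller number from $A$. So every such crossing of the two curves has $\alpha=\alpha_0$.
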